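\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{\uppercase{Large Deviations and Optimal Allocations for Sample Average Approximation on Growing Grids}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study the sample average approximation ({\sc SAA}) of a single stage stochastic program when $n$ independent samples are spread over a grid of $d$ decisions. Jaiswal, Honnappa and Pasupathy stated a large deviations rate for the regret on a fixed grid, and asked what happens when the grid grows with the budget. We correct their rate and prove a two-sided, finite-budget version of it that is uniform over grids and tolerances. We then establish a large deviations principle for growing grids, and determine the best error exponent over all integer allocations, with exact constants. There is a phase transition at $d\asymp\sqrt n$. The best exponent has order $n/d$ below it and, for losses with regular lower tails, order $(n/d)\log(d^2/n)$ above it. Linear allocation rules are asymptotically optimal only below the transition. Finally, for a convex objective on an interval and a vanishing tolerance, the best uniform mesh is $3/5$ of the width of the set of acceptable decisions.

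\section{Introduction}
Let $\X\subset\R^p$ be compact, let $\xi$ be a random element, and let $L(x,\xi)$ be the loss incurred by the decision $x$. Consider the stochastic program
\begin{equation}\label{eq:sp}
f^*:=\min_{x\in\X}f(x),\qquad f(x):=\EE[L(x,\xi)].
\end{equation}
To form a \textit{sample average approximation} ({\sc SAA}) of \eqref{eq:sp}, one chooses a grid $D\subset\X$ of $d$ points and an \textit{allocation}, that is, integers $m(x)\ge1$ with $\sum_{x\in D}m(x)\le n$. With independent copies $\xi^x_j$ of $\xi$, one then computes
\begin{equation}\label{eq:saa}
\hat x_n\in\arg\min_{x\in D}\hat f(x),\qquad \hat f(x):=\frac1{m(x)}\sum_{j=1}^{m(x)}L(x,\xi_j^x).
\end{equation}
Ties may be broken by any rule. The \textit{regret} $f(\hat x_n)-f^*$ exceeds a tolerance $\epsilon$ exactly when $\hat x_n$ falls in
\[
Q=Q(\epsilon):=\{x\in\X:f(x)>f^*+\epsilon\}.
\]
We want to know how unlikely this is, and which allocation makes it least likely.

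Jaiswal, Honnappa and Pasupathy \cite{JHP} studied these questions for a fixed grid and linear rules $m(x)\approx\alpha_xn$. Their Theorem 1 states that
\begin{equation}\label{eq:jhp}
\lim_{n\to\infty}-\frac1n\log\PP(\hat x_n\in Q)=\min_{x\in Q\cap D}\ \sum_{y\in D:\,f(y)<f(x)}I(\alpha_x,\alpha_y),
\end{equation}
where $I(\alpha_x,\alpha_y)$ is the decay rate of $\PP(\hat f(x)\le\hat f(y))$. A fixed grid leaves a discretization error that no budget removes. Accordingly, the first open problem in \cite{JHP} asks how the grid size affects the rate, and how the grid can be scaled with the budget so that a large deviations principle ({\sc LDP}) holds. This paper answers that question.

Formula \eqref{eq:jhp} must first be corrected. Its proof treats the events $\{\hat f(x)\le\hat f(y)\}$, $y\in D$, as independent, although they all involve $\hat f(x)$. Take $\X=[-1,2]$, $L(x,\xi)=x^2+\xi$ with $\xi$ standard normal, $D=\{-1,1,2\}$, $\epsilon=2$ and $\alpha_x=1/3$. The right side of \eqref{eq:jhp} is $3/2$. Yet the event $\{\hat f(2)\le2<\min(\hat f(-1),\hat f(1))\}$ forces $\hat x_n\in Q$, and its probability is $e^{-n+o(n)}$.

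Two lines of earlier work are close to ours. The first is ranking and selection with a fixed number of systems. Glynn and Juneja \cite{GJ} found the rate of incorrect selection, and Shi, Peng and Tuffin \cite{SPT} refined it to a series expansion. Kim and Eckman \cite{KE} found the rate and the optimal allocation for selection within a tolerance, and observed that some acceptable systems may receive a zero share. We therefore do not claim the correct fixed-grid limit as new. The SCORE laws of Pasupathy et al.\ \cite{SCORE} describe optimal allocations when first the budget and then the number of systems tends to infinity. The second line lets the number of points grow with the budget. Ensor and Glynn \cite{EG} determined how many replications per point make grid search consistent, and described the limit in the critical case. Chia and Glynn \cite{CG} obtained convergence rates and limit laws for random search, and the lecture \cite{G} also takes up large deviations. That work is chiefly concerned with estimating the optimal value. Our concern is the selected decision and the allocation that controls it.

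\subsection{Our Contributions}
Our first result, Theorem~\ref{thm:finite}, replaces \eqref{eq:jhp} by a finite-budget estimate. For an explicit quantity $K$,
\[
K-\log d\ \le\ -\log\PP(\hat x_n\in Q)\ \le\ \big(\sqrt K+C\sqrt{\log d}\big)^2,
\]
whenever the sample sizes are comparable and at least $C\log d$. The constant $C$ does not depend on the grid, the budget or the tolerance, and the order $\sqrt{\log d}$ cannot be improved.

Theorem~\ref{thm:ldp} is an {\sc LDP} for $\hat x_n$, and hence for the regret, on grids of size $1\ll d_n\ll n$. The speed is never $n$. It is $n/d_n$ until $\log d_n$ overtakes $n/d_n$, and $\log d_n$ afterwards. The finest grids require a condition on the lower tail of the loss.

Theorem~\ref{thm:opt} determines the largest value $E_n$ of $-\log\PP(\hat x_n\in Q)$ over \textit{all} allocations, linear or not. Under the conditions stated there,
\[
E_n\sim\frac n{d_n}\times
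\begin{cases}
r_0,&d_n^2/n\to0,\\
r_\lambda,&d_n^2/n\to\lambda\in(0,\infty),\\
\rho\,\log(d_n^2/n),&d_n^2/n\to\infty.
\end{cases}
\]
We identify all three constants and show that $r_\lambda>r_0$. In the first regime the optimal allocation on $Q$ has the inverse-score form of \cite{SCORE}. That form stops being optimal at $d_n\asymp\sqrt n$, which cannot be seen by taking the two limits in succession. From there on it pays to give the acceptable points a bounded number of samples, so that one of them looks very good by chance. (That fewer samples can help at small budgets was observed in \cite{Peng}.) As in \cite{JHP,GJ,KE}, the optimal allocation is a benchmark that depends on the loss distributions.

Finally, Theorem~\ref{thm:mesh} lets the tolerance vanish, and finds the best uniform mesh and its exact exponent in the one-dimensional convex setting of \cite{JHP}.

Section~\ref{sec:prelim} collects the assumptions. Section~\ref{sec:ld} proves the large deviations results. Section~\ref{sec:opt} optimizes the allocation and works out three examples, and Section~\ref{sec:mesh} optimizes the grid. We close with open questions.

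\section{Notations and Preliminaries}\label{sec:prelim}
We write $u_+=\max(u,0)$, and $u_n\sim v_n$ if $u_n/v_n\to1$. Let $\bar L_k(x)$ be the average of $k$ independent copies of $L(x,\xi)$. Let $\Lambda(x,\theta):=\log\EE[e^{\theta L(x,\xi)}]$, with primes denoting derivatives in $\theta$. Let $\ell(x)$ be the essential infimum of $L(x,\xi)$, and $\ell:=\sup_x\ell(x)$. We say that there are \textit{no edge atoms} if $\PP(L(x,\xi)=\ell(x))=0$ for every $x$. The next two assumptions are in force throughout.

\begin{assumption}\label{as:cgf}
$\Lambda$ is finite and jointly continuous on $\X\times\R$, and no $L(x,\xi)$ is almost surely constant.
\end{assumption}

\begin{assumption}\label{as:overlap}
$\ell<f^*$.
\end{assumption}

On an interval $[x_0,x_1]$, Assumption~\ref{as:cgf} follows from the hypotheses of \cite{JHP}. Indeed, a convex loss is bounded in absolute value by $|L(x_0,\xi)|+|L(x_1,\xi)|+2|L(\frac{x_0+x_1}2,\xi)|$, so dominated convergence applies. Assumption~\ref{as:overlap} is not made in \cite{JHP}. It is a one-sided form of the usual overlap condition \cite{GJ}, and says that every point can appear better than the optimum. We need convexity only in Section~\ref{sec:mesh}.

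By Assumption~\ref{as:cgf}, the law of $\bar L_k(x)$ is weakly continuous in $x$, and each exponential moment is bounded uniformly in $x$. Hence $f$, $\Lambda'$ and $\Lambda''>0$ are continuous. The map $\Lambda'(x,\cdot)$ increases from the essential infimum to the essential supremum of $L(x,\xi)$. Define the one-sided rate functions
\[
I_x(z):=\sup_{\theta\le0}\{\theta z-\Lambda(x,\theta)\},\qquad I^+_x(z):=\sup_{\theta\ge0}\{\theta z-\Lambda(x,\theta)\}.
\]
Both are convex in $z$ and lower semicontinuous in $(x,z)$. The first is positive exactly when $z<f(x)$, and is strictly decreasing where it is positive and finite. The second is positive exactly when $z>f(x)$. Chernoff's bounds read
\begin{equation}\label{eq:chernoff}
\PP(\bar L_k(x)\le z)\le e^{-kI_x(z)},\qquad\PP(\bar L_k(x)\ge z)\le e^{-kI_x^+(z)}.
\end{equation}

The remaining two assumptions are invoked only where stated.

\begin{assumption}\label{as:grid}
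The grids $D_n$ have $d_n\to\infty$ points, and $s_n:=n/d_n\to\infty$. The uniform distribution on $D_n$ converges weakly to a probability measure $\mu$ with support $\X$.
\end{assumption}

A \textit{profile} is a continuous function $a:\X\to(0,\infty)$ with $\int a\,d\mu=1$. Allocations $m_n$ form a \textit{linear rule} with profile $a$ if $\max_{x\in D_n}|m_n(x)/s_n-a(x)|\to0$. This corresponds to $\alpha_x\approx a(x)/d_n$.

\begin{assumption}\label{as:tail}
There are a continuous $w:\X\to(0,\infty)$ and a continuous decreasing function $h$ on $(\ell,f^*)$ such that, as $z\downarrow\ell$, we have $h(z)\to\infty$ and, uniformly in $x$,
\[
I_x(z)\sim-\log\PP(L(x,\xi)\le z)\sim w(x)h(z).
\]
\end{assumption}

Examples 1 and 3 below verify this for normal and squared error losses. Since $\PP(\bar L_k(x)\le z)\ge\PP(L(x,\xi)\le z)^k$, Assumption~\ref{as:tail} and \eqref{eq:chernoff} give
\begin{equation}\label{eq:tail}
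-\log\PP(\bar L_k(x)\le z)\sim k\,w(x)h(z)\quad\text{as }z\downarrow\ell,\text{ uniformly in }x\in\X\text{ and }k\ge1.
\end{equation}

\section{Large Deviations for {SAA}}\label{sec:ld}
We begin with a version of Cram\'er's theorem in which the design point may move.

\begin{lemma}\label{lem:cramer}
Let $(x_j,z_j)\to(x,z)$ and $k_j\to\infty$. Suppose that $z>\ell(x)$ or that there are no edge atoms. Then $I_{x_j}(z_j)$ and $-k_j^{-1}\log\PP(\bar L_{k_j}(x_j)\le z_j)$ both converge to $I_x(z)$ in $[0,\infty]$. The limit is finite if and only if $z>\ell(x)$.
\end{lemma}
\begin{proof}
By lower semicontinuity and \eqref{eq:chernoff}, it suffices to show that the upper limit of the second sequence is at most $I_x(z)$. If $z\le\ell(x)$ and there are no edge atoms, then $\EE[e^{\theta(L(x,\xi)-z)}]\to0$ as $\theta\to-\infty$, so $I_x(z)=\infty$.

Now let $z>\ell(x)$. The scaled cumulant generating function of $\bar L_{k_j}(x_j)$ is $\Lambda(x_j,\cdot)$, and its limit $\Lambda(x,\cdot)$ is finite and differentiable on $\R$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, these averages satisfy an {\sc LDP} with speed $k_j$, whose rate is the Legendre transform of $\Lambda(x,\cdot)$. The upper limit is therefore at most $I_x(z')$ for every $z'\in(\ell(x),z)$. On $(\ell(x),\infty)$ the function $I_x$ is finite and convex, hence continuous. Let $z'\uparrow z$.
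\end{proof}

For $x$ to be selected, $\hat f(x)$ must fall to some level $z$ while all other estimates stay above that level. The cost of the cheapest level is
\[
K(x):=\inf_{z\in\R}\Big\{m(x)I_x(z)+\sum_{y\in D\setminus\{x\}}m(y)I_y^+(z)\Big\}.
\]
Here the deviation at $x$ is paid for once, whereas \eqref{eq:jhp} pays for it once for each competitor.

\begin{lemma}\label{lem:tilt}
For each $x\in D$ there are $z\in[f^*,f(x)]$ and numbers $(\theta_y)_{y\in D}$, with $\theta_x\le0\le\theta_y$ for $y\ne x$, such that
\[
\sum_{y\in D}m(y)\theta_y=0,\qquad\Lambda'(x,\theta_x)=z,\qquad\Lambda'(y,\theta_y)=\max(z,f(y))\quad(y\ne x),
\]
and
\begin{equation}\label{eq:dual}
K(x)=-\sum_{y\in D}m(y)\Lambda(y,\theta_y)=\sum_{y\in D}m(y)\int_0^{\theta_y}t\Lambda''(y,t)\,dt.
\end{equation}
\end{lemma}
\begin{proof}
Let $b>\min_Df$ be the smallest essential supremum of the losses at the points $y\ne x$. On $(\ell,b)$ the convex function defining $K(x)$ is continuously differentiable. Its derivative is $\sum_ym(y)\theta_y(z)$, where $\theta_x(z)$ and $\theta_y(z)$ attain the suprema defining $I_x(z)$ and $I_y^+(z)$.

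The derivative is nonpositive at $\min_Df$. If $f(x)<b$ it is nonnegative at $f(x)$, and otherwise it tends to $+\infty$ as $z\uparrow b$. So it vanishes at some $z\in[\min_Df,f(x)]$, which is a global minimizer. Put $\theta_y=\theta_y(z)$. Then $K(x)=\sum_ym(y)(\theta_yz-\Lambda(y,\theta_y))$, which gives the first equality in \eqref{eq:dual}. The second follows by integration by parts, because $\theta_yz=\theta_y\Lambda'(y,\theta_y)$ for every $y$.
\end{proof}

\begin{theorem}\label{thm:finite}
For every $R\ge1$ there is a constant $C$, depending only on $R$ and $\Lambda$, with the following property. Let $D\subset\X$ be any grid of $d\ge2$ points, and let the allocation satisfy $\min m\ge C\log d$ and $\max m\le R\min m$. Then, for every nonempty $A\subset D$ and $K:=\min_{x\in A}K(x)$,
\[
K-\log|A|\ \le\ -\log\PP(\hat x_n\in A)\ \le\ \big(\sqrt K+C\sqrt{\log d}\big)^2.
\]
\end{theorem}
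\begin{proof}
It suffices to treat $A=\{x\}$. Take $z$ and $(\theta_y)$ from Lemma~\ref{lem:tilt}. On $\{\hat x_n=x\}$ we have
\[
\sum_ym(y)\theta_y\hat f(y)=\sum_{y\ne x}m(y)\theta_y\big(\hat f(y)-\hat f(x)\big)\ge0.
\]
Markov's inequality and \eqref{eq:dual} give $\PP(\hat x_n=x)\le e^{-K(x)}$.

For the other bound we first control the tilts. By Assumption~\ref{as:overlap} and compactness, there is $\Theta>0$ with $\Lambda'(y,-\Theta)<f^*$ for all $y\in\X$. Hence $|\theta_x|\le\Theta$, and $\theta_y\le m(x)|\theta_x|/m(y)\le R\Theta$. Let $0<v_0\le v_1$ be lower and upper bounds for $\Lambda''$ on $\X\times[-R\Theta-2,R\Theta+2]$. Define $\tau>0$ by
\[
\tau^2=\frac{8v_1\log(4d)}{v_0^2\min m}.
\]
If $C$ is large, then $\tau\le1$. Put $\tilde\theta_x=\theta_x-\tau$, and $\tilde\theta_y=\theta_y$ for $y\ne x$. Let $\tilde\PP$ tilt the samples at each $y$ by $\tilde\theta_y$, so that
\[
\log\frac{d\tilde\PP}{d\PP}=\sum_ym(y)\big(\tilde\theta_y\hat f(y)-\Lambda(y,\tilde\theta_y)\big).
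\]
Let $B$ be the event that $|\hat f(y)-\Lambda'(y,\tilde\theta_y)|<v_0\tau/2$ for every $y\in D$. Chernoff's bound under $\tilde\PP$, with parameters $\pm v_0\tau/(2v_1)$, gives
\[
\tilde\PP(B^c)\le2d\exp\Big(-\frac{v_0^2\tau^2\min m}{8v_1}\Big)=\frac12.
\]
Since $\Lambda'(x,\tilde\theta_x)\le z-v_0\tau$ and $\Lambda'(y,\tilde\theta_y)\ge z$ for $y\ne x$, the point $x$ is the unique minimizer of $\hat f$ on $B$. Moreover $\sum_ym(y)|\tilde\theta_y|=m(x)(2|\theta_x|+\tau)$. Therefore, on $B$,
\begin{align*}
\log\frac{d\tilde\PP}{d\PP}
&\le\sum_ym(y)\int_0^{\tilde\theta_y}t\Lambda''(y,t)\,dt+\frac{v_0\tau}2\sum_ym(y)|\tilde\theta_y|\\
&\le K(x)+(v_0+v_1)\,m(x)\big(|\theta_x|\tau+\tau^2/2\big).
\end{align*}
All terms of the last sum in \eqref{eq:dual} are nonnegative, so $m(x)\theta_x^2\le2K(x)/v_0$. Also $m(x)\tau^2\le24Rv_1v_0^{-2}\log d$. It follows that
\[
-\log\PP(B)\le K(x)+C_1\big(\sqrt{K(x)\log d}+\log d\big)+\log2,
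\]
with $C_1$ depending only on $R$, $v_0$ and $v_1$. Enlarging $C$ completes the proof.
\end{proof}

Thus $-\log\PP(\hat x_n\in A)\sim K$ whenever the theorem applies and $K/\log d\to\infty$, however the grid and the set $A$ vary. For a fixed grid with all $\alpha_x>0$, the right side of \eqref{eq:jhp} should be
\[
\min_{x\in Q\cap D}\ \inf_z\Big\{\alpha_xI_x(z)+\sum_{y\ne x}\alpha_yI_y^+(z)\Big\}.
\]

We turn to growing grids, including those on which $\log d_n$ is not negligible. For a profile $a$ and $c\in[0,\infty)$, define
\[
\varphi(z):=\min_{x\in\X}a(x)I_x(z),\qquad z_c:=\inf\{z:\varphi(z)\le c\}.
\]
The level $z_c$ is finite because $I_x(z)\ge-z-\Lambda(x,-1)$. Note that $z_0=f^*>\ell$.

\begin{theorem}\label{thm:ldp}
Let Assumption~\ref{as:grid} hold, with $s_n^{-1}\log d_n\to c\in[0,\infty]$, and use a linear rule with profile $a$.
\begin{enumerate}
\item[(i)] Let $c<\infty$, and suppose that $z_c>\ell$ or that there are no edge atoms. Then $\hat x_n$ satisfies an {\sc LDP} on $\X$ with speed $\gamma_n=n/d_n$ and rate function
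\[
J(x)=a(x)I_x(z_c)-c.
\]
In particular, for $c=0$ no extra condition is needed, and $J(x)=a(x)I_x(f^*)$.
\item[(ii)] Let $c=\infty$, and suppose that Assumption~\ref{as:tail} holds. Then $\hat x_n$ satisfies an {\sc LDP} on $\X$ with speed $\gamma_n=\log d_n$ and rate function
\[
J(x)=\frac{a(x)w(x)}{\min_\X(aw)}-1.
\]
\end{enumerate}
In both cases the regret satisfies an {\sc LDP} with rate function $u\mapsto\inf\{J(x):f(x)=f^*+u\}$, and for every $\epsilon>0$,
\[
\lim_{n\to\infty}\frac1{\gamma_n}\log\PP\big(f(\hat x_n)-f^*>\epsilon\big)=-\inf_{x\in Q(\epsilon)}J(x).
\]
\end{theorem}
\begin{proof}
We count the estimates that fall below a level, as is done for the random energy model \cite{Der}. For $A\subset\X$, let $M_A(z):=\sum_{x\in A\cap D_n}\PP(\hat f(x)\le z)$. Then
\begin{equation}\label{eq:sandwich}
M_A(z)\big(1-M_\X(z)\big)\le\PP(\hat x_n\in A)\le M_A(z)+\PP\Big(\min_{D_n}\hat f>z\Big).
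\end{equation}
For the lower bound, sum over $x\in A\cap D_n$ the probabilities of the disjoint events that $x$ is the only point with $\hat f(x)\le z$. The upper bound is a union bound, and its last term is at most $e^{-M_\X(z)}$.

(i) By Lemma~\ref{lem:cramer}, $I_x(z)$ is jointly continuous, with values in $[0,\infty]$, for $z$ in an open interval around $z_c$. We use only such $z$. There $\varphi$ is continuous and $\varphi(z_c)=c$. For closed $F$ and open $O$ in $\X$,
\begin{equation}\label{eq:count}
\limsup_n\frac{\log M_F(z)}{s_n}\le c-\min_{x\in F}a(x)I_x(z),\qquad
\liminf_n\frac{\log M_O(z)}{s_n}\ge c-\inf_{x\in O}a(x)I_x(z).
\end{equation}
The first bound follows from \eqref{eq:chernoff}. For the second, take $x\in O$ with $I_x(z)<\infty$, and $\eta>0$. By Lemma~\ref{lem:cramer}, $x$ has an open neighborhood $N\subset O$ in which every grid point $y$ satisfies $\PP(\hat f(y)\le z)\ge e^{-s_n(a(x)I_x(z)+\eta)}$ for large $n$. By Assumption~\ref{as:grid}, $N$ eventually contains at least $\mu(N)d_n/2$ grid points, and $\mu(N)>0$.

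If $z<z_c$, then $\varphi(z)>c$, so $M_\X(z)\to0$. The lower bound of the {\sc LDP} follows from \eqref{eq:sandwich} and \eqref{eq:count} on letting $z\uparrow z_c$.

If $z>z_c$, we claim that $s_n^{-1}\log\PP(\min\hat f>z)\to-\infty$. When $c>0$ we have $\varphi(z)<c$, so $M_\X(z)$ grows exponentially in $s_n$, which suffices. When $c=0$ we have $z>f^*$. Then $I_y^+(z)$ is bounded away from zero on the nonempty open set $\{y:f(y)<(f^*+z)/2\}$, which holds a positive fraction of the grid. By \eqref{eq:chernoff} and independence, $\PP(\min\hat f>z)\le e^{-bn}$ for some $b>0$ and all large $n$. This proves the claim. The upper bound of the {\sc LDP} follows on letting $z\downarrow z_c$.

(ii) For $t>0$, choose a level $z=z(n,t)$ with $h(z)=t\,s_n^{-1}\log d_n$. It tends to $\ell$, and \eqref{eq:tail} gives
\[
\PP(\hat f(x)\le z)=d_n^{-ta(x)w(x)+o(1)}
\]
uniformly on $D_n$. Thus \eqref{eq:count} holds with $s_n$, $c$ and $I_x(z)$ replaced by $\log d_n$, $1$ and $tw(x)$. Let $t_0=1/\min_\X(aw)$. For $t>t_0$ we have $M_\X(z)\to0$, and for $t<t_0$ it grows like a positive power of $d_n$. Letting $t\downarrow t_0$ in the lower bound of \eqref{eq:sandwich}, and $t\uparrow t_0$ in the upper bound, proves the {\sc LDP}.

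The {\sc LDP} for the regret follows by the contraction principle. Finally, $Q(\epsilon)$ is open and $J$ is continuous, so $J$ has the same infimum over $Q(\epsilon)$ as over its closure. This gives the last limit.
\end{proof}

We make two comments. First, for normal losses and $\alpha_x=1/d$, the sum in \eqref{eq:jhp} has order $d$ terms of size $1/d$. It would predict speed $n$ on a growing grid, which is too large by a factor of order $d_n$ when $c=0$. Second, for $c>0$ the zeros of $J$ need not minimize $f$. This is the critical case of Ensor and Glynn \cite{EG}, and Theorem~\ref{thm:ldp} describes the deviations from the typical behavior there.

\section{Optimal Allocation Rule}\label{sec:opt}
Throughout this section Assumption~\ref{as:grid} holds, and
\[
d_n^2/n=d_n/s_n\to\lambda\in[0,\infty].
\]
Fix $\epsilon>0$ with $Q\ne\emptyset$, and let $S:=\X\setminus Q$. We assume that $\mu(f=f^*+\epsilon)=0$ and that $S$ is the closure of $\{f<f^*+\epsilon\}$. Both conditions hold if $\X$ and $f$ are convex and $\mu$ has a density. The first ensures that normalized sums of continuous functions over $Q\cap D_n$ and $S\cap D_n$ converge to the corresponding integrals. Our object is
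\[
E_n:=\max\big\{-\log\PP(\hat x_n\in Q)\big\},
\]
where the maximum is over all allocations on $D_n$ with budget $n$.

Let $\Pi$ be the set of sequences $\pi=(\pi_k)_{k\ge1}$ of nonnegative measurable functions on $S$ with $\sum_k\pi_k\le1$. One should think of $\pi_k(y)$ as the fraction of points near $y$ that receive exactly $k$ samples. For $z<f^*$, put
\[
G_z(y,k):=-\log\PP(\bar L_k(y)>z),\qquad g_\pi(z):=\sum_{k\ge1}\int_SG_z(y,k)\,\pi_k(y)\,\mu(dy).
\]
By \eqref{eq:chernoff},
\begin{equation}\label{eq:G}
0\le G_z(y,k)\le-\log\big(1-e^{-k\min_xI_x(z)}\big)<\infty.
\end{equation}
For $\lambda<\infty$ and $x\in\bar Q$, define
\begin{equation}\label{eq:r}
a_{r,\pi}(x):=\sup_{z<f^*}\frac{(r-\lambda g_\pi(z))_+}{I_x(z)},\qquad
r_\lambda:=\sup\Big\{r:\int_Qa_{r,\pi}\,d\mu\le1\text{ for some }\pi\in\Pi\Big\}.
\end{equation}
Using a single $z\in(\ell,f^*)$ together with \eqref{eq:G} shows that $r_\lambda<\infty$. For $\lambda=0$ the definition reduces to
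\[
r_0=\Big(\int_Q\frac{\mu(dx)}{I_x(f^*)}\Big)^{-1}.
\]

Write $U:=\min_{S\cap D_n}\hat f$ and $V:=\min_{Q\cap D_n}\hat f$. These are independent, and
\begin{equation}\label{eq:UV}
\PP(\hat f(x)\le z)\,\PP(U>z)\le\PP(\hat x_n\in Q)\le\PP(V\le U)\qquad(x\in Q\cap D_n,\ z\in\R).
\end{equation}
The first lemma bounds what any allocation can achieve.

\begin{lemma}\label{lem:converse}
Suppose that $\lambda=0$, or that $\lambda<\infty$ and there are no edge atoms. Then $\limsup_nE_n/s_n\le r_\lambda$.
\end{lemma}
\begin{proof}
Suppose that allocations $m_n$ achieve $\PP(\hat x_n\in Q)\le e^{-rs_n}$ along a subsequence, where $r>0$. The measures $d_n^{-1}\sum_{y\in S\cap D_n}\delta_{(y,m_n(y))}$ live on the compact space $S\times(\mathbb N\cup\{\infty\})$, so we may assume that they converge weakly. The first marginal of the limit is $\mu|_S$. Hence the restrictions of the limit to $S\times\{k\}$ have densities $\pi_k$, with $\pi\in\Pi$.

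Set $G_z(y,\infty)=0$. By weak continuity of the laws and \eqref{eq:G}, $G_z$ is bounded and upper semicontinuous. Therefore
\begin{equation}\label{eq:U}
\limsup_n-s_n^{-1}\log\PP(U>z)\le\lambda g_\pi(z)\qquad(z<f^*).
\end{equation}

Fix $z<f^*$, with $z>\ell$ if $\lambda=0$. By Lemma~\ref{lem:cramer}, $\psi_z(x):=(r-\lambda g_\pi(z))_+/I_x(z)$ is continuous on $\bar Q$. We claim that
\begin{equation}\label{eq:need}
m_n(x)/s_n\ge\psi_z(x)-o(1)\quad\text{uniformly in }x\in Q\cap D_n.
\end{equation}
Otherwise, along a further subsequence, there are $x_n\in Q\cap D_n$ with $x_n\to x$ and $m_n(x_n)/s_n\to\alpha<\psi_z(x)$. Then $I_x(z)<\infty$, so $z>\ell(x)$. We may assume that $m_n(x_n)$ either tends to infinity or is bounded. In both cases
\[
-s_n^{-1}\log\PP(\hat f(x_n)\le z)\to\alpha I_x(z).
\]
In the first case this is Lemma~\ref{lem:cramer}. In the second, $\alpha=0$, and the probability is at least $\PP(L(x_n,\xi)<z)^{m_n(x_n)}$, which stays away from zero. Now \eqref{eq:UV} and \eqref{eq:U} give $r\le\alpha I_x(z)+\lambda g_\pi(z)<r$, a contradiction.

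Summing \eqref{eq:need} over the grid and using the budget constraint gives $\int_Q\max_{z\in Z}\psi_z\,d\mu\le1$ for every finite set $Z$ of admissible levels. Since $g_\pi$ is nondecreasing and $1/I_x$ is continuous at these levels, the supremum of $\psi_z$ over admissible rational $z$ equals $a_{r,\pi}$. By monotone convergence, $\int_Qa_{r,\pi}\,d\mu\le1$. Hence $r\le r_\lambda$.
\end{proof}

The next two constructions give all leftover samples to an \textit{anchor} $y_n\in\arg\min_{D_n}f$. Note that $f(y_n)\to f^*$. If the anchor receives a fixed positive fraction of the budget, then \eqref{eq:chernoff} and $n/s_n\to\infty$ give
\begin{equation}\label{eq:anchor}
s_n^{-1}\log\PP(U>f^*+\delta)\to-\infty\qquad\text{for every }\delta>0.
\end{equation}

\begin{lemma}\label{lem:simple}
If $\log d_n=o(s_n)$, then $\liminf_nE_n/s_n\ge r_0$. The inequality is strict if $\lambda>0$.
\end{lemma}
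\begin{proof}
Fix $\eta\in(0,1)$. Give $\lceil(1-\eta)r_0s_n/I_x(f^*)\rceil$ samples to each $x\in Q\cap D_n$, and one sample to each point of $S\cap D_n$ other than the anchor. This leaves $\eta n-o(n)$ samples for the anchor. For $z\in(\ell,f^*)$ and $\delta\in(0,\epsilon)$,
\[
\PP(V\le U)\le\PP(V\le z)+\PP(U>z)\,\PP(V\le f^*+\delta)+\PP(U>f^*+\delta).
\]
The function $y\mapsto\PP(L(y,\xi)<z)$ is positive and lower semicontinuous. So $\PP(U>z)\le e^{-qd_n}$ for large $n$, where $q>0$ does not depend on $\eta$ or $\delta$. Also $\beta:=\min_{x\in\bar Q}I_x(z)/I_x(f^*)>1$. Bound the probabilities involving $V$ by \eqref{eq:chernoff} and a union bound, use \eqref{eq:anchor}, and let $\delta,\eta\downarrow0$. The result is
\[
\liminf_nE_n/s_n\ge\min(\beta r_0,\ r_0+\lambda q).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:critical}
If $0<\lambda<\infty$ and there are no edge atoms, then $\liminf_nE_n/s_n\ge r_\lambda$.
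\end{lemma}
\begin{proof}
Take $r>0$ and $\pi$ with $\int_Qa_{r,\pi}\,d\mu\le1$, and fix $\eta>0$. The function $1/I_x(z)$ is continuous on $\bar Q\times(-\infty,f^*+\epsilon/2]$, and tends to zero uniformly as $z\to-\infty$. It is thus uniformly continuous, and so $a_{r,\pi}$ is continuous. We can also choose $\delta\in(0,\epsilon/2)$ and an integer $N\ge1$ such that the levels $u_j:=f^*+j\delta$ satisfy
\[
\frac r{I_x(u_{j+2})}\le\frac r{I_x(u_j)}+\eta\quad(j\le-1),\qquad\frac r{I_x(u_{1-N})}\le\eta,
\]
for all $x\in\bar Q$.

Give $m_n(x)=\lceil s_n(a_{r,\pi}(x)+\eta)/(1+2\eta)\rceil$ samples to each $x\in Q\cap D_n$. For $j\le-1$ we have $(r-\lambda g_\pi(u_j))_+/I_x(u_{j+2})\le a_{r,\pi}(x)+\eta$. Hence \eqref{eq:chernoff} gives
\begin{equation}\label{eq:Vbound}
\PP(V\le u_{j+2})\le d_n\exp\Big(-s_n\frac{(r-\lambda g_\pi(u_j))_+}{1+2\eta}\Big),\qquad
\PP(V\le u_{1-N})\le d_n\exp\Big(-\frac{s_nr}{1+2\eta}\Big).
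\end{equation}

Next choose $k_0$ so that the terms $k>k_0$ contribute at most $\eta/\lambda$ to each $g_\pi(u_j)$, $-N\le j\le-1$. Choose disjoint sets $D_{n,k}\subset(S\cap D_n)\setminus\{y_n\}$, $k\le k_0$, such that $d_n^{-1}\sum_{y\in D_{n,k}}\delta_y$ converges weakly to $\pi_k\,d\mu$ on $S$. To obtain them, split $S$ into finitely many small cells with $\mu$-null boundaries, divide the grid points of each cell in the proportions given by the cell averages of the $\pi_k$, and let the cells shrink slowly with $n$.

Give $k$ samples to each point of $D_{n,k}$, and one sample to each remaining point of $S\cap D_n$ other than the anchor. This costs at most $k_0d_n=o(n)$, so at least $\eta n/(1+2\eta)-o(n)$ samples remain for the anchor. The function $y\mapsto-\log\PP(\bar L_k(y)\ge u_{j+1})$ is nonnegative and lower semicontinuous, and it dominates $G_{u_j}(y,k)$. Therefore
\begin{equation}\label{eq:Ubound}
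\liminf_n-s_n^{-1}\log\PP(U\ge u_{j+1})\ge\lambda g_\pi(u_j)-\eta\qquad(-N\le j\le-1).
\end{equation}

Splitting according to the value of $V$ gives
\[
\PP(V\le U)\le\PP(V\le u_{1-N})+\sum_{j=-N}^{-1}\PP(V\le u_{j+2})\,\PP(U\ge u_{j+1})+\PP(U>u_1).
\]
Since $\lambda<\infty$, we have $\log d_n=o(s_n)$. By \eqref{eq:anchor}, \eqref{eq:Vbound} and \eqref{eq:Ubound}, $\liminf_nE_n/s_n\ge r/(1+2\eta)-\eta$. Let $\eta\downarrow0$ and $r\uparrow r_\lambda$.
\end{proof}

\begin{theorem}\label{thm:opt}
The optimal exponent satisfies the following.
\begin{enumerate}
\item[(i)] If $\lambda=0$, then $E_n\sim r_0\,n/d_n$.
\item[(ii)] If $0<\lambda<\infty$ and there are no edge atoms, then $E_n\sim r_\lambda\,n/d_n$, and $r_0<r_\lambda<\infty$.
\item[(iii)] If $\lambda=\infty$ and Assumption~\ref{as:tail} holds, then
\[
E_n\sim\rho\,\frac n{d_n}\log\frac{d_n^2}n,\qquad\text{where}\quad\rho:=\Big(\min_Sw\cdot\int_Q\frac{d\mu}w\Big)^{-1}.
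\]
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (i) and (ii) follow from Lemmas~\ref{lem:converse}--\ref{lem:critical}. For (iii), put $T_n=\log(d_n/s_n)\to\infty$, $w_*=\min_Sw$ and $\Gamma=\int_Qd\mu/w$. Note that $\log d_n=\log s_n+T_n=o(s_nT_n)$. For $t>0$, choose $z=z(n,t)$ with $h(z)=tT_n$. By \eqref{eq:tail}, uniformly over grid points and allocations,
\[
\PP(\hat f(x)\le z)=\exp\big(-(1+o(1))\,m(x)w(x)\,tT_n\big).
\]

For the upper bound, take $t>1/w_*$ and any allocation. For large $n$, every $y\in S\cap D_n$ has $\PP(\hat f(y)\le z)\le e^{-T_n}=s_n/d_n\le1/2$. So $\PP(U>z)\ge e^{-2s_n}$. By the budget constraint, some $x\in Q\cap D_n$ has
\[
m(x)w(x)\le n\Big/\sum_{y\in Q\cap D_n}\frac1{w(y)}\sim\frac{s_n}\Gamma.
\]
Now \eqref{eq:UV} gives $E_n\le2s_n+(1+o(1))\,ts_nT_n/\Gamma$. Let $t\downarrow1/w_*$.

For the lower bound, take $t<1/w_*$ and $\eta\in(0,1)$. Give one sample to each point of $S\cap D_n$, and $\lceil(1-\eta)s_n/(\Gamma w(x))\rceil$ samples to each $x\in Q\cap D_n$. This is within budget for large $n$. For some $b>0$ the open set $\{f<f^*+\epsilon,\ tw<1-2b\}$ is nonempty, so it eventually contains at least $qd_n$ grid points, for some $q>0$. Thus, for large $n$,
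\[
\PP(U>z)\le\exp\big(-qd_ne^{-(1-b)T_n}\big)=\exp\big(-qs_ne^{bT_n}\big),
\]
which is negligible at speed $s_nT_n$. Also
\[
\PP(V\le z)\le d_n\exp\big(-(1-\eta-o(1))\,ts_nT_n/\Gamma\big).
\]
Since $\PP(V\le U)\le\PP(V\le z)+\PP(U>z)$, letting $\eta\downarrow0$ and $t\uparrow1/w_*$ finishes the proof.
\end{proof}

We can now say when the restriction to linear rules is harmless. Let $E_n(a)$ denote $-\log\PP(\hat x_n\in Q)$ under a linear rule with profile $a$.

\begin{corollary}
If $\log d_n=o(s_n)$, then $\sup_a\lim_nE_n(a)/s_n=r_0$, and
\[
\sup_a\ \limsup_n\frac{E_n(a)}{E_n}=1\quad\text{if and only if}\quad d_n=o(\sqrt n).
\]
If $\lambda=\infty$ and Assumption~\ref{as:tail} holds, then $E_n(a)/E_n\to0$ for every profile, with no condition on $\log d_n$.
\end{corollary}
\begin{proof}
In the first case, Theorem~\ref{thm:ldp} gives $E_n(a)/s_n\to\min_{\bar Q}a(x)I_x(f^*)$. This is at most $r_0$ because $\int_Qa\,d\mu\le1$. Conversely, for $0<r<r_0$, extend $r/I_x(f^*)$ from $\bar Q$ to a positive continuous function with integral at most one, and normalize it. The resulting profile has rate at least $r$. The equivalence now follows from Theorem~\ref{thm:opt}(i) and Lemma~\ref{lem:simple}.

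Under Assumption~\ref{as:tail}, $z_c>\ell$ for every finite $c$. Applying Theorem~\ref{thm:ldp} along subsequences gives $E_n(a)=O(s_n+\log d_n)$. This is $o(E_n)$ by Theorem~\ref{thm:opt}(iii).
\end{proof}

\subsection*{Example 1: Normal Distribution}
Let $L(x,\xi)$ be normal with continuous mean $f(x)$ and continuous variance $\sigma^2(x)>0$. Then $I_x(z)=(f(x)-z)_+^2/(2\sigma^2(x))$, and Assumption~\ref{as:tail} holds with $w=\sigma^{-2}$ and $h(z)=(f^*-z)^2/2$. We obtain
\[
z_c=\min_x\Big\{f(x)-\sigma(x)\sqrt{\tfrac{2c}{a(x)}}\Big\},\qquad
r_0=\Big(\int_Q\frac{2\sigma^2}{(f-f^*)^2}\,d\mu\Big)^{-1},\qquad
\rho=\frac{\max_S\sigma^2}{\int_Q\sigma^2\,d\mu}.
\]
Here $G_z(y,k)$ decreases in $k$, so $\pi_1\equiv1$ is optimal in \eqref{eq:r}. With $\Phi$ the standard normal distribution function, $r_\lambda$ is the unique root $r$ of
\[
\int_Q\ \sup_{z<f^*}\ \frac{2\sigma^2(x)}{(f(x)-z)^2}\Big(r+\lambda\int_S\log\Phi\Big(\frac{f(y)-z}{\sigma(y)}\Big)\mu(dy)\Big)_+\mu(dx)=1.
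\]

This example also shows that the error term in Theorem~\ref{thm:finite} has the right order. Take $\X$ connected and $\sigma\equiv a\equiv1$. Theorem~\ref{thm:ldp} gives $-\log\PP(\hat x_n\in Q)\sim s_n(\epsilon^2/2+\epsilon\sqrt{2c})$. The choice $z=f^*$ gives $K\le s_n(\epsilon^2/2+o(1))$. For small $c>0$, the square roots of these two quantities eventually differ by at least $\frac12\sqrt{\log d_n}$.

\subsection*{Example 2: Binomial Distribution}
Let $L(x,\xi)$ be binomial with $N$ trials and continuous mean $f(x)\in(0,N)$. Theorem~\ref{thm:finite}, Theorem~\ref{thm:opt}(i) and Lemma~\ref{lem:simple} apply. There is an edge atom at $0$, and it removes the logarithmic gain in Theorem~\ref{thm:opt}(iii). Put $\omega(x)=-N\log(1-f(x)/N)$ and $\Gamma=\int_Qd\mu/\omega$. If ties are broken uniformly at random, $\lambda=\infty$ and $\log d_n=o(s_n)$, then
\[
E_n\sim s_n/\Gamma.
\]
Indeed, under any allocation some $x\in Q\cap D_n$ has $m(x)\omega(x)\le(1+o(1))s_n/\Gamma$, and this point is selected with probability at least $e^{-m(x)\omega(x)}/d_n$. Conversely, use one sample on $S$ and $\lceil(1-\eta)s_n/(\Gamma\omega(x))\rceil$ samples on $Q$. Then $\PP(U>0)\le e^{-qd_n}$ for some $q>0$, and $\PP(V=0)\le d_ne^{-(1-\eta)s_n/\Gamma}$. So the tail condition cannot be dropped from Theorem~\ref{thm:opt}(iii).

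\subsection*{Example 3: Squared Error}
Let $\X=[0,1]$ and $L(x,\xi)=(x-\xi)^2$. Suppose that $\xi$ is bounded and has a bounded density that stays away from zero on $[0,1]$. Then $\ell=0$. For small $z$, uniformly in $x$, we have $\PP(L(x,\xi)\le z)\ge\sqrt z/C$ and $\EE[e^{-L(x,\xi)/z}]\le C\sqrt z$. Together with \eqref{eq:chernoff}, these bounds give Assumption~\ref{as:tail} with $w\equiv1$ and $h(z)=\frac12\log(f^*/z)$. For $\sqrt n\ll d_n\ll n$ we conclude that
\[
E_n\sim\frac n{|Q\cap D_n|}\log\frac{d_n^2}n.
\]

\section{Optimal Grid Size}\label{sec:mesh}
At a fixed tolerance, refining the grid without limit loses the speed $n$. The reason to refine it is to meet a smaller tolerance. Since Theorem~\ref{thm:finite} is uniform in the tolerance, it also tells us how far to refine.

Let $\X=[0,1]$, and let $f$ be convex with minimizer $x^*\in(0,1)$. Suppose that $f(x)-f^*\sim\kappa(x-x^*)^2$ as $x\to x^*$, where $\kappa>0$, and put $\sigma^2=\Lambda''(x^*,0)$. Let $\epsilon_n\to0$ and $b_n:=\sqrt{\epsilon_n/\kappa}$. The acceptable set $\{f\le f^*+\epsilon_n\}$ is an interval with endpoints $x^*\pm(1+o(1))b_n$.

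For a mesh $\Delta$ and an offset $u$, use the grid $D=(u+\Delta\mathbb Z)\cap[0,1]$ with $\lfloor n/|D|\rfloor$ samples at each point. The position of $x^*$ relative to the grid is unknown, so we take the worst offset and set
\[
W_n(\Delta):=\inf_{u\in\R}\big\{-\log\PP\big(f(\hat x_n)-f^*>\epsilon_n\big)\big\}.
\]

\begin{theorem}\label{thm:mesh}
If $n\epsilon_n^{5/2}/\log n\to\infty$, then
\[
\sup_{(\log n)^2/n\,\le\,\Delta\,\le\,1/2}W_n(\Delta)\ \sim\ W_n\Big(\frac65b_n\Big)\ \sim\ \frac{864}{3125}\,\frac{n\,\epsilon_n^{5/2}}{\sigma^2\sqrt\kappa}.
\]
\end{theorem}
\begin{proof}
Put $A_n=nb_n\epsilon_n^2/\sigma^2$. For large $n$, Theorem~\ref{thm:finite} applies to all these grids with $R=1$, and $\log|D|=o(A_n)$. So it is enough to estimate $K$. By continuity of $\Lambda''$, as $(x,z)\to(x^*,f^*)$,
\begin{equation}\label{eq:quad}
I_x(z)=(1+o(1))\frac{(f(x)-z)_+^2}{2\sigma^2},\qquad I_x^+(z)=(1+o(1))\frac{(z-f(x))_+^2}{2\sigma^2}.
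\end{equation}

For the upper bound, take any sequence of meshes. Passing to a subsequence, assume that $\Delta_n/b_n\to t\in[0,\infty]$. Choose the offset so that the grid contains a point $x_n\in Q(\epsilon_n)$ with $x_n=x^*+(1+o(1))b_n$. If $t>2$, the grid eventually misses the acceptable set, and $W_n(\Delta_n)=0$.

If $t\le2$, each point receives $(t+o(1))nb_n$ samples. Take $z=f^*+\zeta\epsilon_n$ in the definition of $K(x_n)$, where $\zeta\in[0,1]$, and $\zeta=0$ if $t=0$. Only boundedly many terms are nonzero, and \eqref{eq:quad} gives
\[
\limsup_n\frac{K(x_n)}{A_n}\le H(t,\zeta):=\frac t2\Big[(1-\zeta)^2+\sum_{j\ge1}\big(\zeta-(1-jt)^2\big)_+^2\Big].
\]
We show that some $\zeta$ gives $H(t,\zeta)\le864/3125=0.27648$.
\begin{itemize}
\item For $t\le11/20$, take $\zeta=0$. Then $H=t/2\le0.275$.
\item For $11/20\le t\le1$, take $\zeta=9/25$. Only indices with $|1-jt|<3/5$ contribute. There are at most two of them, and at most one if $t\ge4/5$. Hence
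\[
H\le\max\{0.8\,(0.2048+2\cdot0.0648),\ 0.2048+0.0648\}<0.27.
\]
\item For $1\le t\le2$, take $\zeta=(1+(1-t)^2)/2$. Only $j=1$ contributes, and $H=t^3(2-t)^2/4$. This is largest at $t=6/5$, where it equals $864/3125$.
\end{itemize}

For the lower bound, let $\Delta_n=6b_n/5$, with any sequence of offsets, and let $x_n$ be any grid point in $Q(\epsilon_n)$. Let $x_n'$ be the grid point of $Q(\epsilon_n)$ closest to $x^*$ on the same side as $x_n$. Then $|x_n'-x^*|=v_nb_n$, where $v_n$ is bounded and $v_n\ge1-o(1)$. Let $y_n$ be the neighbor of $x_n'$ in the direction of $x^*$. By convexity,
\[
f(x_n)-f(y_n)\ge f(x_n')-f(y_n)=\epsilon_n\big(v_n^2-(v_n-\tfrac65)^2+o(1)\big)\ge\big(\tfrac{24}{25}-o(1)\big)\epsilon_n.
\]
Keeping only two terms in $K(x_n)$ gives
\[
K(x_n)\ge\big(\tfrac65-o(1)\big)nb_n\inf_{f(y_n)\le z\le f(x_n)}\big\{I_{x_n}(z)+I_{y_n}^+(z)\big\}.
\]
Along a subsequence on which $x_n$ converges to a point other than $x^*$, the infimum stays away from zero, so $K(x_n)/A_n\to\infty$. If $x_n\to x^*$, then by \eqref{eq:quad} the infimum is $(1+o(1))(f(x_n)-f(y_n))^2/(4\sigma^2)$. In either case
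\[
\liminf_n\frac{K(x_n)}{A_n}\ge\frac65\cdot\frac14\Big(\frac{24}{25}\Big)^2=\frac{864}{3125}.\qedhere
\]
\end{proof}

The optimal mesh $6b_n/5$ is $3/5$ of the width of the acceptable set. It depends on the tolerance and the curvature, but not on the budget, the noise or the location of $x^*$. The exponent becomes of order one at $\epsilon_n\asymp n^{-2/5}$, which agrees with the optimal convergence rate of one-dimensional random search in \cite{CG}.

\section{Conclusions and Future Directions}
We have replaced the fixed-grid rate of \cite{JHP} by a corrected finite-budget estimate, proved an {\sc LDP} for the regret on growing grids, and optimized both the allocation and, in one dimension, the uniform mesh. Linear rules are asymptotically optimal only while the grid has $o(\sqrt n)$ points. Three questions remain.

First, Theorem~\ref{thm:opt} assumes that $n/d_n\to\infty$. When the grid size is proportional to the budget, the rounding of sample sizes is no longer negligible, and we have not determined the optimal exponent.

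Second, the allocations of Section~\ref{sec:opt} use the loss distributions. For a fixed set of systems, there are strong obstructions to learning such an allocation without losing its exponent \cite{Gold,LW}. On a growing grid the speed is $o(n)$, so the cost of learning may be quite different.

Third, Theorem~\ref{thm:finite} holds in every dimension and for irregular grids, while Theorem~\ref{thm:mesh} treats uniform grids on an interval. We do not know which arrangement of points is best when $p\ge2$.

\begin{thebibliography}{99}

\bibitem{CG}
Y.~L. Chia and P.~W. Glynn.
\newblock Limit theorems for simulation-based optimization via random search.
\newblock {\em ACM Transactions on Modeling and Computer Simulation}, 23(3), Article 16, 2013.

\bibitem{DZ}
A.~Dembo and O.~Zeitouni.
\newblock {\em Large Deviations Techniques and Applications}.
\newblock Springer, Berlin, 2nd edition, 2010.

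\bibitem{Der}
B.~Derrida.
\newblock Random-energy model: An exactly solvable model of disordered systems.
\newblock {\em Physical Review B}, 24:2613--2626, 1981.

\bibitem{EG}
K.~B. Ensor and P.~W. Glynn.
\newblock Stochastic optimization via grid search.
\newblock In {\em Mathematics of Stochastic Manufacturing Systems}, Lectures in Applied Mathematics 33, pages 89--100. American Mathematical Society, 1997.

\bibitem{G}
P.~W. Glynn.
\newblock Limit theorems for random search.
\newblock Lecture slides, Conference in Honour of S{\o}ren Asmussen, Sandbjerg, 2011.

\bibitem{GJ}
P.~Glynn and S.~Juneja.
\newblock A large deviations perspective on ordinal optimization.
\newblock In {\em Proceedings of the 2004 Winter Simulation Conference}, pages 577--585, 2004.

\bibitem{Gold}
M.~Goldberger.
\newblock Fundamental limitations of fixed-budget best-arm identification.
\newblock arXiv:2607.11635, 2026.

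\bibitem{JHP}
P.~Jaiswal, H.~Honnappa, and R.~Pasupathy.
\newblock Optimal allocations for sample average approximation.
\newblock arXiv:1811.07186, 2018.

\bibitem{KE}
T.~Kim and D.~J. Eckman.
\newblock Rate-optimal budget allocation for the probability of good selection.
\newblock In {\em Proceedings of the 2024 Winter Simulation Conference}, 2024.

\bibitem{LW}
Z.~Li and Y.~Wan.
\newblock Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations.
\newblock arXiv:2611.41669, 2026.

\bibitem{SCORE}
R.~Pasupathy, S.~R. Hunter, N.~A. Pujowidianto, L.~H. Lee, and C.-H. Chen.
\newblock Stochastically constrained ranking and selection via SCORE.
\newblock {\em ACM Transactions on Modeling and Computer Simulation}, 25(1), 2015.

\bibitem{Peng}
Y.~Peng, C.-H. Chen, M.~C. Fu, and J.-Q. Hu.
\newblock Non-monotonicity of probability of correct selection.
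\newblock In {\em Proceedings of the 2015 Winter Simulation Conference}, 2015.

\bibitem{SPT}
X.~Shi, Y.~Peng, and B.~Tuffin.
\newblock Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection.
\newblock arXiv:2411.10695, 2024.

\end{thebibliography}

\end{document}
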